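# On the complexity of the connectedness of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the known sufficient conditions for the connectedness of the efficient frontier can be completed to a necessary and sufficient one which is logically simpler than the definition. For every closed, convex, pointed cone with nonempty interior in $\mathbb R^n$, we prove that the compact sets with a connected efficient frontier form a Borel class if $n=2$, a class which is neither analytic nor coanalytic if $n=3$, and a $\Pi^1_2$-complete class if $n\ge4$. For the paretian cone, the lower bounds hold already among smooth strictly quasiconcave sets. The $\Pi^1_2$ lower bound holds also for problems with four continuous quasiconcave criteria on a box of $\mathbb R^3$. By contrast, the connectedness of all the open sections of the frontier has an explicit Borel characterization in every dimension.

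## 1 Introduction

A recurrent question in multiobjective optimization is whether the efficient frontier consists of one piece. For compact problems the answer is positive under convexity [11], for continuous semistrictly quasiconcave criteria on a convex set [2], and for strictly quasiconcave sets with a closed frontier [7]. Quasiconcavity of the criteria is not enough [12], and neither is strict quasiconcavity of the set [7]. New sufficient conditions continue to appear, see for instance [6].

Cambini and Marchi [3] gave a name to the object of this search. A *CC-regularity condition* is any condition which makes the frontier of a compact set connected, for a given ordering cone. They showed how to apply such conditions section by section, and obtained two connectedness theorems, neither of which contains the other. This raises the question of whether the search can end: is there a CC-regularity condition which is also necessary, and which is simpler than the definition of connectedness?

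The question has a precise meaning in descriptive set theory. Conditions built from countably many elementary tests are Borel. Conditions of the form "all pairs of points pass a Borel test", such as those of [2, 3, 7], are coanalytic. Conditions of the form "there is a certificate, such as a sequence or a continuous function, for which all points pass a Borel test" are $\Sigma^1_2$. We prove that from four criteria on no condition of any of these forms characterizes connectedness.

Section 2 fixes the terminology. In Section 3 we give a scheme which turns a simple operation on closed sets into efficient frontiers, for every ordering cone.

Section 4 contains the main results. For $n\ge4$, the parameter sets on which a continuous one-parameter family of compact sets has a connected frontier are exactly the $\Pi^1_2$ subsets of $[0,1]$. For the paretian cone they are all attained in each of two classes lying just outside the classical theorems:

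- strictly quasiconcave sets which are graphs of $C^\infty$ functions;
- images of a box under continuous quasiconcave criteria.

Hence no $\Sigma^1_2$ condition can be an exact substitute for closedness in the theorem of Hu and Sun, or for semistrictness in that of Benoist.

In Section 5 we show that three criteria already exclude analytic and coanalytic characterizations. The exact complexity for $n=3$ is not determined. We then give one Borel condition which covers every compact set to which the sectionwise approach of [3] applies, and which is necessary and sufficient for $n=2$. Section 6 collects the consequences.

The closest earlier result is due to Debs and Saint Raymond [4], who proved that connectedness of Polish spaces is $\Pi^1_2$-complete. See also [5], and [9, §37] for the theorem of Ajtai and Becker on path connected compact sets. Our Lemma 4.1 is a coding in the same spirit. The difficulty specific to optimization is that a point can be removed from a frontier only by adding a point which dominates it. The added points belong to the frontier, and may join or split its pieces.

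## 2 Definitions and preliminary results

An *ordering cone* is a closed, convex, pointed cone $V\subset\mathbb R^n$ with nonempty interior. As in [3], we write
$$V(a)=a+V,\qquad Max(X,V)=\{a\in X\mid V(a)\cap X=\{a\}\}.$$
Let $\mathcal K_n$ be the space of nonempty compact subsets of $\mathbb R^n$ with the Hausdorff metric, and put
$$\mathcal C(V)=\{X\in\mathcal K_n\mid Max(X,V)\text{ is connected}\}.$$
We identify a CC-regularity condition with the subclass of $\mathcal C(V)$ which it defines.

**Definition 2.1** ([7]) A set $X\subset\mathbb R^n$ is **strictly quasiconcave** if for any distinct $a,b\in X$ there is $c\in X\setminus\{a,b\}$ with $c_i\ge\min\{a_i,b_i\}$ for every $i$, the inequality being strict whenever $a_i\ne b_i$.

**Definition 2.2** A **family** is a continuous map $z\mapsto X_z$ from $[0,1]$ to $\mathcal K_n$. Its **connectedness set** with respect to $V$ is $\{z\mid X_z\in\mathcal C(V)\}$. The family is **smooth and strictly quasiconcave** if every $X_z$ is strictly quasiconcave and
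$$X_z=\{(x,\tau(z,x))\mid x\in D\},$$
where $D$ is a compact box of $\mathbb R^{n-1}$ and $\tau$ is of class $C^\infty$.

In a Polish space, the *analytic* sets are the projections of Borel sets, and the *coanalytic* sets are their complements. The $\Sigma^1_2$ sets are the projections of coanalytic sets, and the $\Pi^1_2$ sets are their complements. We use the following facts from [9, §§14, 25, 37].

- These classes are stable under continuous preimages, countable unions and countable intersections.
- The class $\Sigma^1_2$ contains the analytic and the coanalytic sets, and is stable under projections.
- In $[0,1]$ there are an analytic set which is not coanalytic and a $\Pi^1_2$ set which is not $\Sigma^1_2$.
- Every analytic set is the projection of a closed set along $\mathbb N^{\mathbb N}$.

Throughout, $C$ is the middle-third Cantor set. A $\Pi^1_2$ set is **$\Pi^1_2$-complete** if every $\Pi^1_2$ subset of $C$ is a continuous preimage of it. We also use Whitney's theorem that every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function.

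**Property 2.1** *For every ordering cone $V$, the class $\mathcal C(V)$ is $\Pi^1_2$.*

*Proof* The relation "some $y\in V(x)\cap X$ has $|y-x|\ge1/j$" is closed in $(X,x)$. Hence the relation $x\in Max(X,V)$ is Borel. The frontier is disconnected if and only if there are two disjoint unions of rational open balls which both meet it and together cover it. Meeting is an analytic condition and covering is a coanalytic one, so disconnectedness is $\Sigma^1_2$. □

**Property 2.2** *If $A\subset[0,1]$ is $\Pi^1_2$, there are compact sets $\emptyset=H_0\subset H_1\subset\dots$ in $[0,1]\times C\times[0,1]$ whose union $H$ satisfies*
$$z\notin A\iff \{z\}\times\{\alpha\}\times[0,1]\subset H\ \text{ for some }\alpha\in C. \tag{2.1}$$

*Proof* The space $\mathbb N^{\mathbb N}$ embeds as a $G_\delta$ set both in $C$ and in $[0,1]$. Thus $[0,1]\setminus A$ is the projection of a coanalytic subset of $[0,1]\times C$. The complement of this subset is the projection of a $G_\delta$ subset of $[0,1]\times C\times[0,1]$. Let $H$ be the complement of that $G_\delta$ set. □

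**Property 2.3** *Let $g$ be a continuous surjection between compact metric spaces, with connected fibres over the points of a set $S$. Then $g^{-1}(S)$ is connected if and only if $S$ is.*

*Proof* One implication follows from continuity. For the other, note that $g:g^{-1}(S)\to S$ is a closed map. A partition of $g^{-1}(S)$ into two nonempty relatively closed sets splits no fibre, so it is mapped to such a partition of $S$. □

## 3 A common scheme for all cones

Our aim in this section is to replace efficiency by an operation which does not mention the cone.

**Definition 3.1** Let $Q$ be a compact metric space and let $K\subset Q\times[0,1]$ be closed. We put
$$Z(K)=\{(w,h)\mid \{w\}\times[h,h']\subset K\text{ for some }h'>h\},$$
$$G(K)=(Q\times[0,1])\setminus Z(K).$$

We call $h$ the height. Thus $G(K)$ is obtained by deleting the vertical segments of $K$, except for their upper ends. It always contains $Q\times\{1\}$.

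**Theorem 3.1** *Let $n\ge3$, let $Q$ be a compact box of dimension $n-2$, and let $K\subset[0,1]\times Q\times[0,1]$ be closed. Denote by $K_z$ its slice at $z\in[0,1]$, and let $A=\{z\mid G(K_z)\text{ is connected}\}$. Then:*

*(i) $A$ is the connectedness set, with respect to $\mathbb R^n_+$, of a smooth and strictly quasiconcave family;*

*(ii) for every ordering cone $V\subset\mathbb R^n$, $A$ is the connectedness set of some family with respect to $V$.*

*Proof* (i) Let $\psi\ge0$ be a $C^\infty$ function with zero set $K$, and put
$$\tau(z,w,h)=-|w|^2-L\sum_i w_i-\varepsilon\int_0^h\psi(z,w,s)\,ds .$$
Take $L$ large and $\varepsilon>0$ small. Then on $[0,1]\times Q\times[0,1]$ the function $\tau$ is strictly concave in $w$, strictly decreasing in each $w_i$, and nonincreasing in $h$. Let $X_z$ be the graph of $\tau(z,\cdot)$ over $Q\times[0,1]$. We now omit $z$ from $\tau$.

The point over $(w',h')$ dominates a different point over $(w,h)$ exactly when $w'=w$, $h'>h$ and $\tau(w,h')=\tau(w,h)$. Hence $Max(X_z,\mathbb R^n_+)$ is the part of the graph over $G(K_z)$, and is homeomorphic to $G(K_z)$.

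To check strict quasiconcavity, take distinct points over $(w,h)$ and $(w',h')$ with $h\le h'$. If $w\ne w'$, their midpoint $\bar w$ satisfies
$$\tau(\bar w,h)>\tfrac12\big(\tau(w,h)+\tau(w',h)\big)\ge\min\{\tau(w,h),\tau(w',h')\}.$$
Then we take $c$ over $(\bar w,h'')$, where $h''=h$ if $h=h'$, and $h''$ is slightly larger than $h$ otherwise. If $w=w'$, we take $c$ over $(w,h'')$ with $h''$ slightly larger than $h$. In this case $\tau(w,h'')\ge\tau(w,h')$, with strict inequality if $\tau(w,h)>\tau(w,h')$.

(ii) Let $\mathbb S$ be the unit sphere of $\mathbb R^{n-1}$. Choose a continuous map $\rho:\mathbb S\to Q$ which sends each of two opposite closed hemispheres homeomorphically onto $Q$. Pull $K$ back by $\rho$ to a closed set $K'\subset[0,1]\times\mathbb S\times[0,1]$. The set $G(K'_z)$ maps onto $G(K_z)$, and is the union of two copies of $G(K_z)$ which meet at height $1$. So it is connected exactly when $z\in A$.

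In suitable linear coordinates,
$$V=\{(x,h)\mid h\ge0,\ x\in hB\}$$
with $B\subset\mathbb R^{n-1}$ compact and convex. Let $\psi\ge0$ be a $C^\infty$ function with zero set $K'$, and put
$$\sigma_{z,h}(p)=1-\varepsilon\int_0^h\psi(z,p,s)\,ds,\qquad p\in\mathbb S .$$
For small $\varepsilon>0$, the positively homogeneous extensions of $\sigma_{z,h}$ and of $\sigma_{z,h}-\frac12$ are convex, and are differentiable away from the origin. Hence $\sigma_{z,h}$ is the support function of a strictly convex body $P_{z,h}$ which has a ball as a Minkowski summand. These bodies decrease with $h$ and vary continuously. Define a family by
$$X_z=\{(x,h)\mid 0\le h\le1,\ x\in S_{z,h}\},\qquad S_{z,h}=P_{z,h}-(1-h)B .$$

Fix $z$ and omit it from $\sigma$, $P$ and $S$. The top slice $P_1\times\{1\}$ is efficient. Since $B$ is convex, a point $(x,h)\in X_z$ with $h<1$ is dominated if and only if
$$x\in S_{h'}-(h'-h)B=P_{h'}-(1-h)B\quad\text{for some }h'>h. \tag{3.1}$$
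This holds for every interior point $x$ of $S_h$, by taking $h'$ close to $h$.

A boundary point $x$ of $S_h$ has a unique outer unit normal $p$, because $S_h$ has a ball as a summand. Moreover $x=a-(1-h)b$, where $b\in B$ and $a$ is the unique maximizer of $\langle p,\cdot\rangle$ on $P_h$. Condition (3.1) forces $\sigma_{h'}(p)=\sigma_h(p)$. Conversely, this equality and the inclusion $P_{h'}\subset P_h$ give $a\in P_{h'}$, and hence (3.1). So $(x,h)$ is dominated exactly when $(p,h)\in Z(K'_z)$.

The map $\nu(x,h)=(p,h)$ is defined on the compact set $\{(x,h)\mid 0\le h\le 1,\ x\in\partial S_h\}$. It has a closed graph, so it is continuous. It is onto $\mathbb S\times[0,1]$ and has convex fibres. We have shown that
$$Max(X_z,V)=\nu^{-1}(G(K'_z))\ \cup\ (P_1\times\{1\}).$$
Both sets on the right are relatively closed. The second is connected, and so is their intersection $\partial P_1\times\{1\}$, since $n\ge3$. The frontier is therefore connected if and only if the first set is. By Property 2.3 this means $z\in A$. □

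## 4 Connectedness for at least four criteria

### 4.1 Basic definitions

Let $R=[-1,2]\times[0,1]$, with points $(u,h)$. We call its lower side the *floor*. Let $D=[-1,2]\times[0,1]\times[0,1]$, with points $(u,v,h)$. We say that $(u,v,h)$ lies *over* $(u,h)$.

The *intervals of level* $k\ge0$ are the $2^k$ closed intervals of length $3^{-k}$ in the construction of $C$. The midpoint of such an interval $I$ is denoted by $m_I$. We put $\theta_k=8^{-k-1}$.

**Definition 4.1** A set $\Gamma\subset R$ is a **template** if:

(T1) $\Gamma$ is connected, it contains $(-1,0)$ and $(2,0)$, and its points with $u\notin C$ are dense in it;

(T2) for every $\alpha\in C$, some path in $R$ joins the left side of $R$ to $(\alpha,0)$ and meets $\Gamma$ at most in $(\alpha,0)$.

**Lemma 4.1** *Let $\Gamma$ be a template and let $N\subset C\times[0,1]$. Let $E\subset D$ be a set of points over $\Gamma$ such that:*

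- *$E$ contains every point over $\Gamma$ with $(u,v)\notin N$;*
- *$E$ contains no point $(u,v,0)$ with $(u,v)\in N$.*

*Then $E$ is disconnected if and only if $\{\alpha\}\times[0,1]\subset N$ for some $\alpha\in C$.*

*Proof* Suppose that such an $\alpha$ exists, and take the path given by (T2). No point of $E$ lies over it. Its ends alternate with $(-1,0)$ and $(2,0)$ on the boundary of $R$, so it separates these two corners in $R$. Since $E$ has points over both corners, $E$ is disconnected.

Suppose that no such $\alpha$ exists. Then $E$ has a point over each $q\in\Gamma$. Let $\chi:E\to\{0,1\}$ be continuous, and let $\Gamma'$ be the set of points of $\Gamma$ with $u\notin C$. The whole segment over a point $q'\in\Gamma'$ lies in $E$, so $\chi$ takes a single value $\bar\chi(q')$ on it.

If $x\in E$ lies over $q$, then $\bar\chi(q')=\chi(x)$ for all $q'\in\Gamma'$ close to $q$. Since $\Gamma'$ is dense in $\Gamma$, the value $\chi(x)$ depends only on $q$, and is a locally constant function of $q\in\Gamma$. By (T1) it is constant. □

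### 4.2 Arbitrary cones and strictly quasiconcave sets

Let $K^0\subset R$ be the closed set formed by:

- the set $C\times\{0\}$ and the rectangle $[-1,1]\times[\theta_0,2\theta_0]$;
- for each interval $I$ of level $k\ge1$, the rectangle $I\times[\theta_k,2\theta_k]$ and the segment $\{m_I\}\times[\theta_k,\theta_{k-1}]$.

It is a binary tree of rectangles, each hanging from its parent, whose root touches the left side of $R$.

**Lemma 4.2** *The set $G(K^0)$ is a template.*

*Proof* No vertical segment of $K^0$ starts on the floor, so the floor lies in $G(K^0)$. The relatively open set $R\setminus K^0$ contains the upper side of $R$, and is therefore dense in $G(K^0)$ by Definition 3.1. For (T1) it remains to join each $(u,h)\in R\setminus K^0$ with $h>0$ to the floor within $R\setminus K^0$.

If $h\ge\theta_0$, move right to $u=2$ and then down. If $\theta_k\le h<\theta_{k-1}$, the horizontal line at height $h$ meets $K^0$ in one segment or one point over each interval of level $k$, and nowhere else. So we can move horizontally to an abscissa outside all these intervals, and then down.

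For (T2), let $I_0\supset I_1\supset\dots$ be the intervals containing $\alpha$. The polygonal line through
$$(-1,\theta_0),\ (m_{I_1},\theta_0),\ (m_{I_1},\theta_1),\ (m_{I_2},\theta_1),\ (m_{I_2},\theta_2),\ \dots$$
lies in $Z(K^0)$ and converges to $(\alpha,0)$. □

**Theorem 4.1** *Let $n\ge4$ and let $V\subset\mathbb R^n$ be an ordering cone. A set $A\subset[0,1]$ is the connectedness set of a family if and only if it is $\Pi^1_2$. In particular, $\mathcal C(V)$ is $\Pi^1_2$-complete. If $V=\mathbb R^n_+$, the family can be chosen smooth and strictly quasiconcave.*

*Proof* Necessity follows from Property 2.1. Conversely, let $A$ be $\Pi^1_2$ and take $H_k$ and $H$ from Property 2.2. Put
$$K=\{(z,u,v,h)\mid (u,h)\in K^0\}\ \cup\ \bigcup_k\big(H_k\times[0,\theta_k]\big)\ \subset\ [0,1]\times D .$$
This set is closed, since the terms of the union accumulate only where $u\in C$ and $h=0$.

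Every point of $G(K_z)$ lies over $G(K^0)$. If $(z,u,v)\notin H$, the vertical section of $K_z$ at $(u,v)$ equals that of $K^0$ at $u$. If $(z,u,v)\in H$, then $(u,v,0)\in Z(K_z)$. So Lemma 4.1 applies with
$$\Gamma=G(K^0),\qquad E=G(K_z),\qquad N=\{(u,v)\mid(z,u,v)\in H\}.$$
By (2.1), $G(K_z)$ is connected exactly when $z\in A$.

For $n>4$, add $n-4$ free horizontal coordinates. This multiplies $G(K_z)$ by a cube and does not affect its connectedness. Theorem 3.1 completes the proof. □

### 4.3 Quasiconcave problems

We now turn to the setting of Warburton [12]. A second template is needed, which will be produced by the plateaus of two quasiconcave functions.

**Theorem 4.2** *Let $A\subset[0,1]$ be $\Pi^1_2$. There are continuous quasiconcave functions $f_1,f_2,f_3$ on the box $D\subset\mathbb R^3$, and concave functions $\tau_z$ on $D$, jointly continuous in $z\in[0,1]$ and in the point of $D$, with the following property. For $f^z=(f_1,f_2,f_3,\tau_z)$, these statements are equivalent:*

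*(i) $z\in A$;*

*(ii) the efficient frontier $Max(f^z(D),\mathbb R^4_+)$ is connected;*

*(iii) the set $E_z\subset D$ of efficient solutions is connected.*

*Proof* **Step 1: the quasiconcave criteria.** For an interval $I$ of level $k\ge1$, let $I^\circ$ be its interior and let $J_I=(\theta_k/2,\,2\theta_{k-1})$. For the interval of level $0$, put $I^\circ=[-1,1)$. Let $T\subset R$ be the union of the *bars* $I^\circ\times\{\theta_k\}$, for $I$ of level $k\ge0$, and of the *stems* $\{m_I\}\times J_I$, for $I$ of level $k\ge1$. The stem of $I$ crosses the bar of $I$ and the bar of its parent.

A *tent* is a continuous function which vanishes outside a given interval, equals $1$ at a given interior peak, and is affine between the peak and each end of the interval. For $I$ of level at least $1$, let $a_I$ be the tent on the middle third of $I$ with peak $m_I$. For $k\ge0$, let $a_k$ be the tent on $[\theta_k/2,2\theta_k]$ with peak $\theta_k$. Within each of these two collections the supports are disjoint.

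Choose nonnegative $C^2$ functions $\beta_I$ on $[0,1]$ and $\beta_k$ on $[-1,2]$, bounded by $1$ together with their first two derivatives. We require that $\beta_I$ be positive exactly on $J_I$, and $\beta_k$ exactly on the union of the sets $I^\circ$ of level $k$. For $(c,d)$ and $(u,h)$ in $R$, put
$$U(c,h)=c+\sum_I\varepsilon_I\,a_I(c)\big[(h+2)^2+\mathbf 1_{\{c>m_I\}}\beta_I(h)\big],$$
$$W(d,u)=d+\sum_k\varepsilon_k\,a_k(d)\big[(u+2)^2+\mathbf 1_{\{d>\theta_k\}}\beta_k(u)\big].$$
Both functions are convex and nondecreasing in the second variable. Take the positive constants $\varepsilon_I,\varepsilon_k$ so small that both are $\frac12$-Lipschitz in the second variable and strictly increasing in the first. In the first variable they then map each support into itself, fix every point not interior to a support, and are left continuous.

Let $U^+$ and $W^+$ be their right limits in the first variable, with $U^+(2,h)=2$ and $W^+(1,u)=1$. Then
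$$U^+(c,h)>U(c,h)\iff(c,h)\text{ is on a stem},$$
$$W^+(d,u)>W(d,u)\iff(u,d)\text{ is on a bar}.$$
Define $f_1(u,h)=c$ and $f_2(u,h)=d$ as the unique solutions of
$$U(c,h)\le u\le U^+(c,h),\qquad W(d,u)\le h\le W^+(d,u).$$
The set $\{f_1\ge c\}=\{u\ge U(c,h)\}$ is closed and convex, and $\{f_1\le c\}=\{u\le U^+(c,h)\}$ is closed. Hence $f_1$ is continuous and quasiconcave, and so is $f_2$ for the same reason. These formulas also give the following fact.

$(*)$ If $e$ is not interior to the support of any $a_I$, then $f_1(u,h)-e$ and $u-e$ have the same sign. If $e$ is not interior to the support of any $a_k$, then $f_2(u,h)-e$ and $h-e$ have the same sign.

The first statement applies to every $e\in C\cup\{-1,2\}$, and the second to $e=0$, $\theta_k/2$, $2\theta_k$ and $3\theta_k$.

**Step 2: the template.** Let $\pi=(f_1,f_2):R\to R$. For $(c,d)\in R$, the map
$$\Psi(u,h)=(U(c,h),W(d,u))$$
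is an order preserving contraction of $R$ in the maximum norm. Its fixed point $\xi(c,d)$ satisfies $\pi(\xi(c,d))=(c,d)$. If $\pi(q)\ge(c,d)$, then $q\ge\Psi(q)$. Iterating $\Psi$ gives
$$\pi(q)\ge(c,d)\ \Longrightarrow\ q\ge\xi(c,d). \tag{4.1}$$
We claim that $\Gamma=\xi(R)$ is a template.

Suppose that $\pi(u,h)=(c,d)\notin T$. By $(*)$, the point $(c,h)$ is on no stem and $(u,d)$ is on no bar. Hence $(u,h)=\xi(c,d)$. Thus the fibres of $\pi$ outside $T$ are singletons, and by compactness $\xi$ is continuous at every point outside $T$.

Call $(c,d)$ *generic* if $c\notin C$, $c$ is not a midpoint $m_I$, and $d$ is none of the $\theta_k$. A generic point with $d>0$ is joined to the floor within $R\setminus T$, as follows.

- If $d>\theta_0$, move up to height $1$, right to abscissa $2$, and down.
- If $\theta_k<d<\theta_{k-1}$, move vertically to height $3\theta_k$. At this height $T$ consists of the midpoints of level $k$. Move horizontally to an abscissa which is not a midpoint and is outside all intervals of level $k$, and then move down.

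The floor does not meet $T$. So the images under $\xi$ of the generic points lie in one connected subset of $\Gamma$. By $(*)$ they have $u\notin C$.

These images are also dense in $\Gamma$. Indeed, any $(c,d)\in R$ is a limit of generic points $(c_j,d_j)\le(c,d)$. By (4.1), $\xi(c_j,d_j)\le\xi(c,d)$. Any cluster point $q$ of this sequence has $\pi(q)=(c,d)$, so $q\ge\xi(c,d)$ and therefore $q=\xi(c,d)$. Finally, $\xi$ fixes the two lower corners of $R$. This proves (T1).

For (T2), put $\bar U=(U+U^+)/2$ and $\bar W=(W+W^+)/2$. To the stem and the bar of an interval $I$ of level $k$ we associate the curves
$$\{(\bar U(m_I,h),h)\mid h\in J_I\},\qquad\{(u,\bar W(\theta_k,u))\mid u\in I^\circ\}.$$
They do not meet $\Gamma$, because the points of $\Gamma$ satisfy $u=U(f_1,h)$ and $h=W(f_2,u)$.

Suppose that a stem and a bar cross at $(c,d)$. The contraction $(u,h)\mapsto(\bar U(c,h),\bar W(d,u))$ has a fixed point, which $\pi$ maps to $(c,d)$. By $(*)$ this point lies on both associated curves.

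Now let $I_0\supset I_1\supset\dots$ be the intervals containing $\alpha\in C$. Starting from the left side of $R$, follow the curves of the bar of $I_0$, the stem of $I_1$, the bar of $I_1$, the stem of $I_2$, and so on. For $k\ge1$ the curves of $I_k$ lie in $I_k\times[0,2\theta_{k-1}]$, so the path converges to $(\alpha,0)$. This proves (T2).

**Step 3: the concave criterion.** Take $H_k$ and $H$ from Property 2.2. Write $w=(u,v)$, and let $g_k(z,w)$ be a $C^\infty$ function with zero set $H_k$. Put $f_3=v$ and
$$\tau_z(w,h)=-|w|^2-4(u+v)-\sum_{k\ge0}\eta_k\,g_k(z,w)^2\,(h-3\theta_k)_+^4 .$$
Write $g=g_k$ and $s=(h-3\theta_k)_+$. The second derivative of $g^2s^4$ in a direction $(\omega,t)$ is
$$s^4\,\partial_\omega^2(g^2)+16\,g\,s^3t\,\partial_\omega g+12\,g^2s^2t^2\ \ge\ s^4\Big[\partial_\omega^2(g^2)-\tfrac{16}{3}(\partial_\omega g)^2\Big]\ \ge\ -L_k|\omega|^2,$$
with a constant $L_k$ valid on $[0,1]\times D$. Hence, for sufficiently small $\eta_k>0$, the series converges in $C^2$, and $\tau_z$ is concave and strictly decreasing in $u$ and in $v$.

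If $(z,w)\notin H$, then $\tau_z(w,\cdot)$ is strictly decreasing. If $(z,w)\in H_j\setminus H_{j-1}$, it is constant on $[0,3\theta_{j-1}]$ and strictly decreasing afterwards. In the second case we call the points $(w,h)$ with $h<3\theta_{j-1}$ *flat*. The use of such segments to obtain a nonclosed frontier goes back to [1].

**Step 4: the efficient solutions.** A flat point $(w,h)$ has $u\in C$. By $(*)$, raising $h$ to $3\theta_{j-1}$ increases $f_2$ and changes no other criterion. So flat points are not efficient. This includes all points $(w,0)$ with $(z,w)\in H$.

Let $x=(u,v,h)$ be a point which is not flat and does not lie over $\Gamma$. Put $(u',h')=\xi(\pi(u,h))$ and $x'=(u',v,h')$. Then $x'\le x$ and $x'\ne x$, and the first three criteria agree at $x$ and $x'$.

- If $u'<u$, then $\tau_z(x')>\tau_z(x)$.
- If $u'=u$, then $h'<h$ lie in one jump interval of $W(\cdot,u)$, and hence in some $[\theta_k/2,2\theta_k]$. This interval contains none of the numbers $3\theta_j$. Since $x$ is not flat, again $\tau_z(x')>\tau_z(x)$.

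So every point of $E_z$ lies over $\Gamma$.

Finally, let $x=(w,h)$ lie over $\Gamma$, with $(z,w)\notin H$. If $f^z(x')\ge f^z(x)$, then $x'\ge x$ by (4.1) and the choice of $f_3$. The inequality $\tau_z(x')\ge\tau_z(x)$ then forces $x'=x$. So $x\in E_z$.

Lemma 4.1 and (2.1) now give the equivalence of (i) and (iii). The fibre of $f^z$ over an efficient value $y$ is the convex set $\{f^z\ge y\}$. Hence (ii) and (iii) are equivalent by Property 2.3. □

Adding constant criteria gives the same result for every $n\ge4$.

## 5 Connectedness for at most three criteria

### 5.1 Three criteria

**Theorem 5.1** *Let $V\subset\mathbb R^3$ be an ordering cone. Every analytic set and every coanalytic set $A\subset[0,1]$ is the connectedness set of a family. If $V=\mathbb R^3_+$, the family can be chosen smooth and strictly quasiconcave. In particular, $\mathcal C(V)$ is neither analytic nor coanalytic.*

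*Proof* By Theorem 3.1 it suffices to find a closed set $K\subset[0,1]^3$ such that $G(K_z)$ is connected exactly for $z\in A$.

*Analytic sets.* As in Property 2.2, there is a union $H$ of compact sets $H_k\subset[0,1]^2$ such that $z\notin A$ if and only if $\{z\}\times[0,1]\subset H$. Put
$$K=\big([0,1]^2\times\{\tfrac12\}\big)\ \cup\ \bigcup_k\big(H_k\times[\tfrac12,\tfrac12+\theta_k]\big).$$
The set $G(K_z)$ contains all points below height $\frac12$. Each of its other points is joined within $G(K_z)$ to the upper side by a vertical segment. If $z\notin A$, the whole line at height $\frac12$ is deleted, and $G(K_z)$ is disconnected. If $z\in A$, some full vertical segment survives, and $G(K_z)$ is connected.

*Coanalytic sets.* We use a Souslin representation of the complement of $A$ [9, §25]. There are closed sets $F_s\subset[0,1]$, indexed by the finite sequences $s$ of natural numbers, which decrease as $s$ is extended and satisfy $F_\emptyset=[0,1]$. They are such that $z\notin A$ if and only if the tree $T_z=\{s\mid z\in F_s\}$ has an infinite branch.

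Starting from $J_\emptyset=[0,1]$, choose intervals $J_s$ of the Cantor construction so that $J_{s0},J_{s1},\dots$ are pairwise disjoint and lie in the interior of $J_s$. Let $u_k=1-2^{-k}$, and define $K$ by
$$K_z=(\{1\}\times[0,1])\ \cup\ ([0,1]\times C)\ \cup\bigcup_{\emptyset\ne s\in T_z}\big([0,u_{|s|}]\times J_s\big).$$
The set $K$ is closed, because the $F_s$ are closed and any sequence of distinct intervals $J_s$ accumulates only on $C$.

For $u<1$, let $k\ge1$ be the least index with $u\le u_k$. The vertical section of $K_z$ at $u$ is the union of $C$ and of the intervals $J_s$ with $s\in T_z$ and $|s|=k$. The two gaps of $C$ adjacent to such a $J_s$ do not meet this section. So each nondegenerate interval in the section lies in one $J_s$. It follows that
$$Z(K_z)=(\{1\}\times[0,1))\ \cup\bigcup_{\emptyset\ne s\in T_z}[0,u_{|s|}]\times\big(J_s\setminus\{\max J_s\}\big).$$

An infinite branch of $T_z$ determines a height interior to all its intervals. The horizontal line at that height is deleted, while points at heights $0$ and $1$ survive. So $G(K_z)$ is disconnected.

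Suppose that $T_z$ has no infinite branch. Each height then belongs to finitely many $J_s$ with $s\in T_z$, so each horizontal section of $G(K_z)$ is a nonempty interval. A continuous map $G(K_z)\to\{0,1\}$ is therefore a function $\chi(h)$ of the height.

We show by induction on the well-founded tree $T_z$ that $\chi$ is constant on each $J_s$. Assume this for all $sj\in T_z$, and put
$$L=J_s\setminus\bigcup_{sj\in T_z}\operatorname{int}J_{sj}.$$
For $u_{|s|+1}<u<1$ we have $\{u\}\times L\subset G(K_z)$, so $\chi$ is continuous on $L$. It is also constant on each $J_{sj}$ with $sj\in T_z$, and the endpoints of these intervals belong to $L$. Hence $\chi$ is continuous on $J_s$, and thus constant there. The case $s=\emptyset$ shows that $G(K_z)$ is connected. □

### 5.2 Connected sections and two criteria

The complexity drops when connectedness is required of all the sections. For $X\in\mathcal K_n$, put $O(a)=X\cap\operatorname{int}V(a)$. The empty set and the empty graph count as connected.

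**Definition 5.1** The set $X$ satisfies the **chain condition** if the following graph is connected for every $a\in\mathbb Q^n$ and every rational $\varepsilon>0$. Its vertices are the points $b\in\mathbb Q^n\cap\operatorname{int}V(a)$ for which $O(b)$ is nonempty and has diameter less than $\varepsilon$. Two vertices $b,b'$ are adjacent if $O(b)\cap O(b')\ne\emptyset$.

This condition is Borel. Indeed, adjacency is an open condition on $X$, the diameter of $O(b)$ is lower semicontinuous in $X$, and all the quantifiers range over countable sets.

**Theorem 5.2** *Let $V\subset\mathbb R^n$ be an ordering cone, let $X\in\mathcal K_n$, and let $M=Max(X,V)$. The chain condition holds if and only if $M\cap\operatorname{int}V(a)$ is connected for every $a\in\mathbb R^n$. In that case $M$ and all these sections are path connected.*

*Proof* We use two consequences of compactness. First, every point of $X$ lies below an efficient point, so every nonempty set $O(b)\cap O(b')$ meets $M$. Second, if $y\in M$, then the diameter of $O(b)$ tends to $0$ as $b\to y$, because $V(y)\cap X=\{y\}$.

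Hence, as $b$ ranges over the vertices, the sets $M\cap O(b)$ form a cover of $M\cap O(a)$ by nonempty relatively open sets. The intersection graph of this cover is the graph of Definition 5.1. If the section is connected, so is the graph.

For the converse we use the classical refinement of chains from the theory of locally connected spaces. Let $a$ be rational and let $x,y\in M\cap O(a)$. With $\varepsilon=\frac12$, choose a chain of adjacent vertices $b_1,\dots,b_m$ with $x\in O(b_1)$ and $y\in O(b_m)$. Divide $[0,1]$ into $m$ closed intervals labelled $b_1,\dots,b_m$. Assign $x$ to $0$, $y$ to $1$, and a point of $M\cap O(b_i)\cap O(b_{i+1})$ to the $i$-th division point. Repeat the construction in each interval, with its label in place of $a$ and with $\varepsilon$ halved.

Along a nested sequence of intervals the labels satisfy $b^{k+1}\in\operatorname{int}V(b^k)$, so $\operatorname{cl}O(b^{k+1})\subset O(b^k)$. Hence $\bigcap_kO(b^k)$ is a single point. This point is efficient, since any point of $X$ above it belongs to the same intersection. At a division point it is the point already assigned. We obtain a map $[0,1]\to M\cap O(a)$ with oscillation at most $2^{-k}$ on each interval of stage $k$. It is a path from $x$ to $y$.

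Finally, any two points of $M\cap O(a)$, with $a\in\mathbb R^n$, lie in some $O(a')\subset O(a)$ with $a'$ rational. Also $M\subset O(a)$ for a suitable $a$. □

Under the hypothesis of [3, Theorem 3.1], every set $M\cap V(a)=Max(V(a)\cap X,V)$ is connected. The open sections are increasing unions of such sets. So the chain condition covers every compact set which that theorem can recognize, whichever CC-regularity condition is used in it.

**Corollary 5.1** *If $V\subset\mathbb R^2$ is an ordering cone, then $X\in\mathcal K_2$ has a connected frontier if and only if it satisfies the chain condition. In particular, $\mathcal C(V)$ is Borel.*

*Proof* Sufficiency is part of Theorem 5.2. For necessity we may assume that $V=\mathbb R^2_+$. Put $\lambda(x)=x_1-x_2$. For $x,y\in M$ we have $|\lambda(x)-\lambda(y)|=|x_1-y_1|+|x_2-y_2|$, so $\lambda$ embeds $M$ in $\mathbb R$. As $\lambda$ increases along $M$, the coordinate $x_1$ increases and $x_2$ decreases. If $\lambda(M)$ is an interval, so is the image of every open section. Now apply Theorem 5.2. □

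## 6 Concluding remarks

We return to the question of the Introduction.

**Corollary 6.1** *Let $V\subset\mathbb R^n$ be an ordering cone and let $\mathcal R\subset\mathcal C(V)$ be a CC-regularity condition. Suppose that either $n=3$ and $\mathcal R$ is analytic or coanalytic, or $n\ge4$ and $\mathcal R$ is $\Sigma^1_2$. Then some compact set with a connected frontier does not satisfy $\mathcal R$.*

*If $V=\mathbb R^n_+$, this set can be chosen strictly quasiconcave and the graph of a $C^\infty$ function on a box. If moreover $n\ge4$, it can instead be chosen as the image of a three-dimensional box under continuous quasiconcave criteria.*

*Proof* For $n=3$, choose $A\subset[0,1]$ analytic or coanalytic and outside the class assumed for $\mathcal R$. For $n\ge4$, choose $A$ in $\Pi^1_2$ and not in $\Sigma^1_2$. Take a family with connectedness set $A$ from Theorem 4.1, 4.2 or 5.1. The set $\{z\mid X_z\in\mathcal R\}$ is contained in $A$ and belongs to the class assumed for $\mathcal R$. Hence it is a proper subset of $A$. □

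The same argument applies to conditions stated on the objective functions, since in the smooth and the quasiconcave constructions these depend continuously on $z$. For $n\ge4$ it also covers any countable list of $\Sigma^1_2$ conditions taken together.

One might hope at least to compute the probability that a randomly chosen member of a smooth family has a connected frontier. The usual axioms do not decide whether this probability is always defined.

**Corollary 6.2** *If ZFC is consistent, the following statement is independent of it: the connectedness set, with respect to $\mathbb R^4_+$, of every smooth and strictly quasiconcave family is Lebesgue measurable.*

*Proof* By Theorem 4.1, the statement says that all $\Pi^1_2$ subsets of $[0,1]$ are measurable. This fails under Gödel's axiom of constructibility [8, Chapter 25]. It holds under Martin's axiom together with the negation of the continuum hypothesis [10]. Both hypotheses are consistent relative to ZFC. □

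For $n=3$ we have shown that $\mathcal C(V)$ is $\Pi^1_2$ and is neither analytic nor coanalytic. Whether it is $\Pi^1_2$-complete is left open.

## References

[1] Arrow, K.J., Barankin, E.W. and Blackwell, D., Admissible Points of Convex Sets, *Contributions to the Theory of Games*, vol. 2, Princeton University Press, pp. 87-91, 1953.

[2] Benoist, J., Connectedness of the Efficient Set for Strictly Quasiconcave Sets, *Journal of Optimization Theory and Applications*, vol. 96, pp. 627-654, 1998.

[3] Cambini, R. and Marchi, A., A Note on the Connectedness of the Efficient Frontier, Report n. 246, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2004.

[4] Debs, G. and Saint Raymond, J., The Descriptive Complexity of Connectedness in Polish Spaces, *Fundamenta Mathematicae*, vol. 249, pp. 261-286, 2020.

[5] Hevessy, M., Uyar, Y. and Vejnar, B., The Complexity of Connectedness Relations on Polish Spaces, arXiv:2601.00601, 2026.

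[6] Hieu, V.T., A Connectedness Result for Convex Polynomial Multi-Objective Optimization without Boundedness, arXiv:2610.01029, 2026.

[7] Hu, Y.D. and Sun, E.J., Connectedness of the Efficient Set in Strictly Quasiconcave Vector Maximization, *Journal of Optimization Theory and Applications*, vol. 78, pp. 613-622, 1993.

[8] Jech, T., *Set Theory*, third edition, Springer, 2003.

[9] Kechris, A.S., *Classical Descriptive Set Theory*, Springer, 1995.

[10] Martin, D.A. and Solovay, R.M., Internal Cohen Extensions, *Annals of Mathematical Logic*, vol. 2, pp. 143-178, 1970.

[11] Naccache, P.H., Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization, *Journal of Optimization Theory and Applications*, vol. 25, pp. 459-467, 1978.

[12] Warburton, A.R., Quasiconcave Vector Maximization: Connectedness of the Sets of Pareto-Optimal and Weak Pareto-Optimal Alternatives, *Journal of Optimization Theory and Applications*, vol. 40, pp. 537-557, 1983.
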